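# Unbiased Risk Estimation and Nearly Parametric Empirical Bayes Shrinkage under the Affine-Invariant Metric on Positive-Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal shrinkage for samples of $N\times N$ symmetric positive-definite matrices has been developed under the flat Log-Euclidean metric. Under the curved affine-invariant metric, the obstacle has been the lack of an unbiased estimate of the risk. We show that replicated observations remove this obstacle. Every scale-invariant function of the center that extends holomorphically to the Siegel tube, with moderate growth, has an estimator based on $N$ replicates that is exactly unbiased for all isotropic noise laws with exponential moments. The number $N$ cannot be lowered. This yields an exact unbiased estimate of the affine-invariant risk of any Lipschitz estimator in the Riemannian Gaussian and Log-Normal models. For $p$ means in a bounded set, each observed at least $N$ times, we then prove that a nonparametric empirical Bayes estimator comes within $p^{-1+o(1)}$ of the risk of the best separable rule. The exponent is optimal. In contrast with Euclidean space, replication is essential: with one observation per mean and Brownian noise, no estimator attains any polynomial rate.

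## 1 Introduction

Diffusion tensors, deformation tensors and covariance descriptors all take values in the manifold $P_N$ of $N\times N$ symmetric positive-definite (SPD) matrices. A typical imaging study observes a few such matrices at each of many locations, and asks for the Fréchet mean (FM) at every location. Two geometries are in common use. The Log-Euclidean metric makes $P_N$ a vector space. The affine-invariant metric does not depend on the linear coordinates in which the matrices are recorded, but it is curved.

In Euclidean space the estimation of many means is well understood. James and Stein (1961) showed that shrinkage improves on the sample means, and Efron and Morris (1973) explained the improvement in empirical Bayes terms. Stein's unbiased risk estimate (SURE; Stein, 1981) allows the amount of shrinkage to be tuned optimally (Xie, Kou and Brown, 2012). A more demanding benchmark, due to Robbins (1951), is the best of all rules that apply one function to each of the $p$ samples. Jiang and Zhang (2009) and Saha and Guntuboyina (2020) showed that nonparametric maximum likelihood approximates this rule with nearly parametric squared error. These results rest on Stein's identity and Tweedie's formula, both of which use the fact that the loss is quadratic.

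Much less is known on manifolds. Yang, Doss and Vemuri (2020) derived a SURE on $P_N$ under the Log-Euclidean metric and proved asymptotic optimality within a parametric class. They left the affine-invariant metric open, judging the corresponding SURE "almost impossible" to derive. McCormack and Hoff (2022) used an upper bound on the risk to show that geodesic shrinkage asymptotically dominates the unshrunk estimator under nonpositive curvature. On compact manifolds, Jaffe, Santoro and Sen (2026) estimate a first-order surrogate of the Bayes rule at nonparametric rates. Their surrogate is close to the Bayes rule when the noise is small. They also ask whether wrapped Gaussian and heat kernel noise can be treated. To our knowledge, no polynomial regret bound against the best separable rule at a fixed noise level was known under the affine-invariant metric.

In this paper we obtain both an exact SURE and a regret of order $p^{-1+o(1)}$, provided each mean is observed $n\ge N$ times. For diffusion tensors this means three observations. We also show that the regret bound can fail badly when $n=1$. This has no counterpart for Euclidean normal means, where replicates can be averaged without loss.

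The idea is that Poisson kernels on $P_N$ keep their expectation under every isotropic noise, and hence so do products of Poisson kernels evaluated at independent replicates. We prove that products of $N$ kernels generate all the functions needed, including the risk functions. The mean value property is classical (Furstenberg, 1963), and McCullagh (1996) exploited harmonic functions for estimation in the Cauchy model. Spanning a function space by products of harmonic functions is an idea of Calderón (1980). The complex domain that appears is, up to scaling, the crown domain of Akhiezer and Gindikin (1990).

Section 2 describes the geometry and the models. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplement.

## 2 Preliminaries

### 2.1 Affine-Invariant Geometry of $P_N$

Let $N\ge2$ and $q=N(N+1)/2$. We give the space $\mathrm{Sym}_N$ of real symmetric matrices the Frobenius norm $\|\cdot\|$. The affine-invariant distance is
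$$d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|.$$
Define the *scale* $s(A)=N^{-1/2}\log\det A$ and the *shape* $A^\circ=A/(\det A)^{1/N}$. These identify $P_N$ with the Riemannian product of $\mathbb R$ and the space $P_N^\circ$ of shapes:
$$d^2(A,B)=(s(A)-s(B))^2+d_0^2(A,B),\qquad d_0(A,B)=d(A^\circ,B^\circ).\tag{1}$$
Balls have at most exponential volume growth.

The Hessian of $d^2(\cdot,M)$ is at least $2$. Thus, for a probability measure $G$ with compact support, $F(A)=\int d^2(A,M)\,dG(M)$ has a unique minimizer $\bar A$, the FM of $G$, and
$$F(A)-F(\bar A)\ge d^2(A,\bar A),\qquad |\nabla F(A)|\ge 2d(A,\bar A).\tag{2}$$
The FM lies in every closed ball that carries $G$, and the sample FM is a Lipschitz function of the sample (Sturm, 2003).

The *Siegel tube* $\mathcal T$ is the set of complex symmetric matrices $Z$ with $\operatorname{Re}Z\in P_N$. Put $\kappa(Z)=\|Z\|+\|(\operatorname{Re}Z)^{-1}\|\ge2$. Call $f$ *scale-invariant* if $f(cZ)=f(Z)$ for all $c>0$. For an integer $k\ge0$, let $\mathcal A_k$ be the space of scale-invariant holomorphic functions on $\mathcal T$ with
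$$\|f\|_k=\sup_{Z\in\mathcal T}\kappa(Z)^{-k}|f(Z)|<\infty .$$
Lemma 2 shows that $d_0^2(A,\cdot)$ extends to an element of $\mathcal A_1$.

### 2.2 Isotropic Distributions on $P_N$

**Definition 1.** A random matrix $X\in P_N$ is *isotropic about* $M$ if the law of $M^{-1/2}XM^{-1/2}$ is invariant under orthogonal conjugation. It has *exponential moments* if $Ee^{b\,d(X,M)}<\infty$ for every $b$.

Three standard analogues of the normal distribution have these properties.

- **(RG)** The Riemannian Gaussian, with density proportional to $\exp(-d^2(x,M)/2\sigma^2)$ with respect to Riemannian volume (Pennec, 2006).
- **(LN)** The affine-invariant Log-Normal, or wrapped Gaussian, $X=M^{1/2}\exp(\sigma W)M^{1/2}$ with $W$ standard normal on $\mathrm{Sym}_N$ (Schwartzman, 2016).
- **(BM)** Brownian motion with generator $\Delta/2$, started at $M$ and observed at time $\sigma^2$.

In each case $M$ is the FM, and $s(X)\sim N(s(M),\sigma^2)$ is independent of $X^\circ$. We write $\varphi(x\mid M)$ for the density of $X^\circ$ with respect to the volume $dx$ of $P_N^\circ$. By Lemma 2, it extends holomorphically in $M$ to $\mathcal T$.

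### 2.3 Empirical Bayes Formulation

We observe independent matrices $X_{ij}$, $i=1,\dots,p$, $j=1,\dots,n$, from one of these models. The matrix $X_{ij}$ has center $M_i$, and $\sigma$ is known. The vector $\boldsymbol M=(M_1,\dots,M_p)$ is fixed and unknown. Write $X_i=(X_{i1},\dots,X_{in})$. The loss and the risk are
$$L(\widehat{\boldsymbol M},\boldsymbol M)=p^{-1}\sum_{i=1}^pd^2(\widehat M_i,M_i),\qquad R(\widehat{\boldsymbol M},\boldsymbol M)=EL(\widehat{\boldsymbol M},\boldsymbol M).$$
The *regret* compares an estimator with the best separable rule:
$$\operatorname{Reg}(\widehat{\boldsymbol M},\boldsymbol M)=R(\widehat{\boldsymbol M},\boldsymbol M)-\inf_\delta\ p^{-1}\sum_{i=1}^pEd^2(\delta(X_i),M_i).$$
The infimum is over all measurable $\delta:P_N^n\to P_N$, chosen with knowledge of $\boldsymbol M$.

Fix a closed ball $\mathbb B=\{M:d(M,I)\le r_0\}$ of any radius $r_0>0$. For $x\in P_N^n$, let $\ell_M(x)$ be the likelihood ratio of center $M$ to center $I$. For a prior $G$ on $\mathbb B$, set
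$$m_G(x)=\int\ell_M(x)\,dG(M),\qquad \delta_G(x)=\operatorname*{arg\,min}_A\int d^2(A,M)\,\ell_M(x)\,dG(M).$$
Thus $\delta_G$ is the posterior FM. The best separable rule is $\delta_{G_*}$, where $G_*$ is the empirical distribution of the $M_i$.

## 3 Shrinkage Estimation under the Affine-Invariant Metric

### 3.1 Unbiased Estimators When the Noise Law Is Unknown

Call a Borel function $U$ on $P_N^n$ a *universal estimator* of $f$ if it has two properties. First, $|U(x)|\le C\exp(C\sum_jd(x_j,I))$ for some $C$. Second,
$$EU(X_1,\dots,X_n)=f(M)$$
for every $M\in P_N$ and all independent $X_1,\dots,X_n$ that are isotropic about $M$ and have exponential moments. The $X_j$ may have different laws.

**Theorem 1.**

(i) *For each $k$ there are a constant $C$ and a linear map $f\mapsto U_f$ that assigns to every $f\in\mathcal A_k$ a universal estimator based on $N$ observations. It depends only on their shapes, and*
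$$|U_f(x_1,\dots,x_N)|\le C\|f\|_k\exp\Big(C\sum_{j=1}^Nd_0(x_j,I)\Big).\tag{3}$$

(ii) *The function $f(M)=M_{11}/\operatorname{tr}M$, which belongs to $\mathcal A_2$, has no universal estimator based on fewer than $N$ observations.*

**Remark 1.** For $N=2$ one can give a universal estimator of $d_0^2(I,M)$ in closed form. The map
$$w(x)=\frac{x_{11}-x_{22}+2ix_{12}}{\operatorname{tr}x+2\sqrt{\det x}}$$
identifies $P_2^\circ$ with the Poincaré disc, and $d_0^2(I,M)=8\operatorname{artanh}^2|w(M)|$. The mean value property gives $Ew(X)^j=w(M)^j$. Expanding in powers of $|w|^2$ shows that
$$8\operatorname{Re}\,\operatorname{artanh}^2\sqrt{w(X_1)\overline{w(X_2)}}$$
is unbiased. It plays the role of the Euclidean estimator $\langle X_1,X_2\rangle$ of a squared norm.

### 3.2 The SURE for the Affine-Invariant Loss

Let $\widehat{\boldsymbol M}$ be any Lipschitz function of all the data. Put $s_{ij}=s(X_{ij})$ and $\bar s_i=n^{-1}\sum_js_{ij}$. Let $\widehat M_i[x]$ be the value of $\widehat M_i$ when the shapes of the $i$th sample are replaced by $x=(x_1,\dots,x_n)$ and the rest of the data is unchanged. Define
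$$f_i(Z)=\int_{(P_N^\circ)^n}d_0^2\big(\widehat M_i[x],Z\big)\prod_{j=1}^n\varphi(x_j\mid Z)\,dx$$
and
$$\mathrm{SURE}=\frac1p\sum_{i=1}^p\Big\{\big(s(\widehat M_i)-\bar s_i\big)^2+\frac{2\sigma^2}{n}\sum_{j=1}^n\frac{\partial s(\widehat M_i)}{\partial s_{ij}}-\frac{\sigma^2}{n}+U_{f_i}(X_{i1},\dots,X_{iN})\Big\}.\tag{4}$$

The affine-invariant version of the shrinkage class of Yang, Doss and Vemuri (2020) is as follows. For $t\in[0,1]$ and $\mu\in\mathbb B$, let $\widehat M_i^{t,\mu}$ be the point a fraction $t$ of the way along the geodesic from the sample FM of $X_i$ to $\mu$.

**Theorem 2.** *Assume (RG) or (LN), and $n\ge N$.*

(i) *For every Lipschitz estimator, (4) is well defined and has finite moments of all orders. For every $\boldsymbol M\in P_N^p$,*
$$E\,\mathrm{SURE}=R(\widehat{\boldsymbol M},\boldsymbol M).$$

(ii) *Uniformly in $\boldsymbol M\in\mathbb B^p$,*
$$E\sup_{t,\mu}\big|\mathrm{SURE}(t,\mu)-L(\widehat{\boldsymbol M}^{t,\mu},\boldsymbol M)\big|\le Cp^{-1/2}.$$
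*Hence minimizing $\mathrm{SURE}(t,\mu)$ gives an estimator with risk at most $\inf_{t,\mu}R(\widehat{\boldsymbol M}^{t,\mu},\boldsymbol M)+2Cp^{-1/2}$.*

### 3.3 A Nonparametric Empirical Bayes Estimator

One can compete with a much larger class, at a faster rate. Let $\widehat G$ be any measurably chosen prior on $\mathbb B$ with
$$\prod_im_{\widehat G}(X_i)\ge\tfrac12\sup_G\prod_im_G(X_i),$$
and put $\widehat M_i^{\rm EB}=\delta_{\widehat G}(X_i)$. The constants below may depend on $N$, $n$, $\sigma$ and $r_0$.

**Theorem 3.** *Assume (RG), (LN) or (BM), and $n\ge N$. For every $\varepsilon>0$ there are $c,C_\varepsilon>0$ such that, for all $p$,*
$$\frac cp\le\inf_{\widehat{\boldsymbol M}}\sup_{\boldsymbol M\in\mathbb B^p}\operatorname{Reg}(\widehat{\boldsymbol M},\boldsymbol M)\le\sup_{\boldsymbol M\in\mathbb B^p}\operatorname{Reg}(\widehat{\boldsymbol M}^{\rm EB},\boldsymbol M)\le C_\varepsilon\,p^{-1+\varepsilon}.$$

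The noise need not be small. The estimator requires only a mixture likelihood fit and weighted FMs, since $U_f$ enters only the proof.

**Theorem 4.** *Assume (BM) and $n=1$. There is a constant $C$ such that, for all large $p$,*
$$\inf_{\widehat{\boldsymbol M}}\sup_{\boldsymbol M\in\mathbb B^p}\operatorname{Reg}(\widehat{\boldsymbol M},\boldsymbol M)\ge p^{-C/\log\log p}.$$

**Remark 2.** For $2\times2$ matrices with Brownian noise, these theorems determine the exponent for every $n$. The minimax regret is $p^{-o(1)}$ for $n=1$ and $p^{-1+o(1)}$ for $n\ge2$.

## 4 Discussion and Conclusions

The lack of a closed form for the affine-invariant FM does not prevent unbiased risk estimation. What matters is that the risk is holomorphic on the Siegel tube, and that $N$ replicates suffice to estimate such functions. The same fact takes the place of Tweedie's formula in the regret analysis.

Several limitations remain. The noise is isotropic, and in Theorems 2–4 its level is known, whereas the Log-Euclidean theory allows unknown covariance matrices. The threshold $N$ is sharp for Theorem 1, but we have not determined the regret when $2\le n<N$. Finally, $U_f$ is constructed by a Hilbert space projection, and we have not studied its numerical evaluation.

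---

# Supplement

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## S1 Preliminary

The first lemma is the standard two-constants theorem for propagation of smallness.

**Lemma 1.** *Let $\mathcal O\subset\mathbb C^m$ be open and connected. Let $K_0\subset\mathcal O\cap\mathbb R^m$ be compact with nonempty interior in $\mathbb R^m$, and let $K\subset\mathcal O$ be compact. There are a compact $K'\subset\mathcal O$ and $\gamma\in(0,1)$ such that every holomorphic $F$ on $\mathcal O$ satisfies*
$$\sup_K|F|\le\big(\sup_{K_0}|F|\big)^\gamma\big(\sup_{K'}|F|\big)^{1-\gamma}.$$

**Lemma 2.** *Write $r=d_0(x,I)$. The functions $d_0^2(x,\cdot)$ and $\varphi(x\mid\cdot)$ have scale-invariant holomorphic extensions to $\mathcal T$ with the following properties.*

(i) $|d_0^2(x,Z)|\le C(r^2+\log^2\kappa(Z))$.

(ii) *Under (RG) and (LN), for each $b$ there is $C$ with $\int|\varphi(x\mid Z)|e^{br}dx\le C\kappa(Z)^C$.*

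(iii) *In all three models, for each compact $K\subset\mathcal T$ and each $\varepsilon\in(0,1)$,*
$$\sup_{Z\in K}|\varphi(x\mid Z)|\le Ce^{-(1-\varepsilon)r^2/2\sigma^2},\qquad \inf_{M\in\mathbb B}\varphi(x\mid M)\ge ce^{-(1+\varepsilon)r^2/2\sigma^2}.$$

*Proof.* Each eigenvalue $\lambda_j$ of $x^{-1/2}Zx^{-1/2}$ has the form $v^*Zv$ with $v\neq0$. Hence $0<\operatorname{Re}\lambda_j\le|\lambda_j|\le\kappa^2\operatorname{Re}\lambda_j$. Let $h_j=h_j(Z)$ be the principal logarithms of the $\lambda_j$. Symmetric holomorphic functions of the $h_j$ are holomorphic in $Z$. We set
$$d_0^2(x,Z)=N^{-1}\sum_{i<j}(h_i-h_j)^2.\tag{5}$$
Under (RG), $\varphi$ is a constant times $\exp(-d_0^2/2\sigma^2)$. Under (LN) there is the further Jacobian factor
$$\prod_{i<j}\frac{(h_i-h_j)/2}{\sinh((h_i-h_j)/2)}.$$
This factor is bounded on $\mathcal T$, and it is at least $ce^{-Cr}$ on $\mathbb B$.

Put $x^{-1/2}Zx^{-1/2}$ in Schur triangular form, and let $H$ be the Hermitian part of the result. Then $H_{jj}=\operatorname{Re}\lambda_j$, and
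$$\frac{\det H}{\prod_jH_{jj}}\ge\frac{\det\operatorname{Re}Z}{|\det Z|}\ge\kappa^{-2N}.$$
The correlation matrix of $H$ therefore has its eigenvalues in $[c\kappa^{-2N},N]$. So the ordered $H_{jj}$ are within a factor $C\kappa^{2N}$ of the ordered eigenvalues of $H$. These in turn are within a factor $\kappa$ of the eigenvalues of $x^{-1}$. After ordering, we obtain $|h_j(Z)-h_j(I)|\le C\log\kappa$, which proves (i). Since $|\operatorname{Im}h_j|<\pi/2$, it also gives
$$|\varphi(x\mid Z)|\le C\exp\big(-(r-C\log\kappa)_+^2/2\sigma^2\big)$$
under (RG) and (LN). Parts (ii) and (iii) follow for these two models.

For (BM), let $\varphi_t$ be the heat kernel of $P_N^\circ$. For fixed $t$, the estimates of Anker and Ostellari (2003) give
$$\log\varphi_t(x\mid M)=-d_0^2(x,M)/2t+O(1+d_0(x,M)).\tag{6}$$
This proves the lower bound in (iii).

The holomorphic extension is known (Krötz, Ólafsson and Stanton, 2005). We recall it in order to get a bound that is uniform in $x$. Fourier inversion (Helgason, 1994) gives
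$$\varphi_t(x\mid M)=\iint e^{-t(|\lambda|^2+|\rho|^2)/2}\,e_{\lambda,O}(M)\,\overline{e_{\lambda,O}(x)}\,dO\,d\varpi(\lambda).$$
Here $O$ ranges over the orthogonal group, $\lambda$ and $\rho$ are real vectors with zero sum, and $\varpi$ has a density of polynomial growth. The function $e_{\lambda,O}(M)$ is the product over $j$ of the $j$th Gaussian elimination pivot of $O^TMO$ raised to the power $\rho_j+i\lambda_j$. It satisfies $\int|e_{\lambda,O}(x)|^2dO=1$.

The pivots of a matrix in $\mathcal T$ have positive real part. So $e_{\lambda,O}$ extends to $\mathcal T$ and is $O(e^{C|\lambda|})$ on compact sets. Hence $\varphi_t(x\mid\cdot)$ extends, and it is bounded on compact sets uniformly in $x$.

By (6) and Lemma 1, $\sup_K|\varphi_t(x\mid\cdot)|\le C_te^{-\gamma r^2/4t}$, with $\gamma$ independent of $t$. Take $t<\gamma\varepsilon\sigma^2/4$ in the analytically continued semigroup identity
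$$\varphi_{\sigma^2}(x\mid Z)=\int\varphi_{\sigma^2-t}(x\mid x')\,\varphi_t(x'\mid Z)\,dx'.$$
Write $r'=d_0(x',I)$. By (6), the first factor is at most $C\exp\{-[(1-\varepsilon)r^2-r'^2/\varepsilon]/2\sigma^2\}$. The remaining integral over $x'$ converges by the choice of $t$. This proves (iii). ∎

## S2 Derivation of the Unbiased Estimators and the SURE

We first represent $f$ as a Laplace transform. The argument is the usual one for tube domains (Vladimirov, 1979). Let $\Omega=\{A\in P_N:\operatorname{tr}A=1\}$.

**Lemma 3.** *If $f\in\mathcal A_k$ and $a>k+q$, there is a continuous function $g$ on $\Omega$ such that, for all $M\in P_N$,*
$$f(M)=\int_\Omega g(A)\frac{(\det M)^a}{(\operatorname{tr}AM)^{Na}}\,dA,\qquad |g(A)|\le C_a\|f\|_k(\det A)^{a-N-k}.$$

*Proof.* Put $F=f\cdot\det^{-a}$. On $\{\operatorname{Re}Z\ge cI\}$ all singular values of $Z$ are at least $c$, so $|F(Z)|\le C(1+\|Z\|)^{k-a}$ there. By Cauchy's theorem, the continuous function
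$$g(A)=(2\pi)^{-q}\int_{\mathrm{Sym}_N}e^{\operatorname{tr}A(M+iY)}F(M+iY)\,dY$$
does not depend on $M\in P_N$.

If $v^TAv<0$, taking $M=I+tvv^T$ and $t\to\infty$ shows that $g(A)=0$. Scale invariance of $f$ makes $g$ homogeneous of degree $Na-q$. Fourier inversion gives $F(M)=\int_{P_N}g(A)e^{-\operatorname{tr}AM}dA$. Integrating along rays gives the stated formula, after multiplying $g$ by a constant.

For $A\in\Omega$, take $M=A^{-1}$ and replace $Y$ by $A^{-1/2}YA^{-1/2}$. Then
$$|g(A)|\le C(\det A)^{a-(N+1)/2}\int\big|f\big(A^{-1/2}(I+iY)A^{-1/2}\big)\big|\,|\det(I+iY)|^{-a}\,dY.$$
The argument of $f$ has $\kappa\le C(1+\|Y\|)/\det A$, and the bound follows. ∎

The main step is a stability estimate for integration over the maximal flats of $P_N$. Its proof reduces these integrals to integrals over hyperplanes, in the spirit of Grangeat (1991) and Gelfand, Gindikin and Graev (2003).

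Fix a smooth $\omega\ge0$ supported in $(1,2)$ with $\int\omega(t)\,dt/t=1$. We use the following consequence of polar coordinates.

> **Gauge independence.** Let $F$ be positively homogeneous of degree $-m$ on $\mathbb R^m$ and integrable on the unit sphere. Then $\int F(y)\,\omega(\tau(y))\,dy$ is the same for every $\tau$ that is positively homogeneous of degree one and positive almost everywhere on $\{F\ne0\}$.

Let $\mathcal E_N$ consist of the smooth functions on $\mathrm{Sym}_N\setminus\{0\}$ that are positively homogeneous of degree $-N$ and vanish outside $P_N$. For an invertible matrix $V$ with columns $v_1,\dots,v_N$, put
$$\mathcal RH(V)=\int_{t_j>0,\ \sum t_j=1}H\Big(\sum_jt_jv_jv_j^T\Big)\,dt_1\cdots dt_{N-1}.$$
By gauge independence, multiplying one column by $c$ multiplies $\mathcal RH$ by $c^{-2}$.

Write $H^g(A)=H(gAg^T)$, so that $\mathcal R(H^g)(V)=\mathcal RH(gV)$. A real $N\times N$ matrix $\xi$ acts by $\xi H=\frac d{dt}H^{\exp t\xi}|_{t=0}$. Let $\mathcal U_b$ be the set of products of at most $b$ such operators, with each $\xi$ taken from a fixed basis. Let $\mathcal V=(S^{N-1})^N$ be the set of matrices with unit columns. Define
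$$|H|_L=\sup_{A\in\Omega}\frac{|H(A)|}{(\det A)^L},\qquad [H]_b=\max_{D\in\mathcal U_b}\ \sup_{V\in\mathcal V,\ \det V\ne0}\frac{|\mathcal R(DH)(V)|}{|\det V|^b}.$$
The quantity $[H]_b$ increases with $b$. Also $[DH]_b\le[H]_{b+l}$ for $D\in\mathcal U_l$, and $[H^O]_b\le C[H]_b$ for orthogonal $O$.

**Lemma 4.** *For all integers $N\ge1$ and $L\ge0$ there are $b$ and $C$ such that $|H|_L\le C[H]_b$ for all $H\in\mathcal E_N$.*

*Proof.* We use induction on $N$. The case $N=1$ is trivial.

Let $e$ be the last coordinate vector. Identify $\mathcal W=\{B\in\mathrm{Sym}_N:B_{NN}=0\}$ with $\mathrm{Sym}_N/\mathbb Ree^T$. The line integral
$$\mathcal XH(B)=\int_{\mathbb R}H(B+tee^T)\,dt$$
is smooth on $\mathcal W\setminus\{0\}$. Let $\mathcal W_1=\{B\in\mathcal W:1\le\|B\|\le2\}$.

*Step 1: for every $l$ there is $b$ such that*
$$\|\mathcal XH\|_{C^l(\mathcal W_1)}\le C[H]_b.\tag{7}$$

The function $\mathcal XH$ and its derivatives vanish unless the upper left $(N-1)\times(N-1)$ block $B'$ of $B$ is positive definite. In that case write the last column of $B$ as $(B'y,0)$. Then $\mathcal XH(B)=H_y(B')$, where
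$$H_y(B')=\int_{\mathbb R}H^{g_y}\big(\operatorname{diag}(B',t)\big)\,dt,\qquad g_y=\begin{pmatrix}I&0\\y^T&1\end{pmatrix}.$$
We have $H_y\in\mathcal E_{N-1}$. Gauge independence gives
$$\mathcal RH_y(V')=\mathcal RH\big(g_y\operatorname{diag}(V',1)\big).$$

Let $V'$ have unit columns. The matrix on the right has determinant $\det V'$. Its columns have length at least $1$, and the longest has length at least $c|V'^Ty|\ge c|y||\det V'|$. After its columns are normalized, its determinant is therefore at most $C\min\{|\det V'|,(1+|y|)^{-1}\}$ in modulus.

Next, let $D'$ be an element of $\mathcal U_{b'}$ in dimension $N-1$. Conjugating by $g_y$ shows that $D'H_y=(DH)_y$, where $D$ is a combination of elements of $\mathcal U_{b'}$ with coefficients $O((1+|y|)^{2b'})$. Hence, for $b\ge b'$,
$$[H_y]_{b'}\le C(1+|y|)^{3b'-b}[H]_b.$$

Given $L'$, choose $b'$ by the induction hypothesis so that $|H_y|_{L'}\le C[H_y]_{b'}$. By homogeneity,
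$$|H_y(B')|\le(\operatorname{tr}B')^{-(N-1)(L'+1)}(\det B')^{L'}|H_y|_{L'}.$$
On $\mathcal W_1$ we have $\operatorname{tr}B'\ge c/(1+|y|)$. Thus, for $b$ large enough,
$$|\mathcal XH(B)|\le C(\det B')^{L'}[H]_b\qquad(B\in\mathcal W_1,\ B'>0).\tag{8}$$

If $\xi e=0$, the action of $\xi$ descends to $\mathcal W$ and commutes with $\mathcal X$. Write $\xi=\begin{pmatrix}\xi'&0\\\zeta^T&0\end{pmatrix}$ and $\beta=B'y$. The induced vector field is
$$(B',\beta)\mapsto(\xi'B'+B'\xi'^T,\ \xi'\beta+B'\zeta).$$
It takes a prescribed value $(E',\beta')$ when $\xi'=E'B'^{-1}/2$ and $\zeta=B'^{-1}(\beta'-\xi'\beta)$. So each coordinate derivative is a combination of these fields, with coefficients that are polynomials divided by $(\det B')^2$. Derivatives of $\mathcal XH$ of order at most $l$ are therefore bounded on $\mathcal W_1$ by
$$C(\det B')^{-3l}\max_{D\in\mathcal U_l}|\mathcal X(DH)(B)|.$$
Applying (8) to each $DH$, with $L'=3l$, proves (7).

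*Step 2: from lines to hyperplanes.* Let $E\in\mathrm{Sym}_N$ have trace $0$ and norm $1$. Its extreme eigenvalues $u_-<u_+$ lie in $[-1,1]$ and satisfy $u_+-u_-\ge N^{-1/2}$. Let $z_\pm$ be corresponding unit eigenvectors. The Radon transform
$$\varrho(u)=\int_{\operatorname{tr}A=1,\ \operatorname{tr}EA=u}H(A)\,dA$$
is smooth and supported in $[u_-,u_+]$.

Put $m=q-N-1\ge0$. The derivative $\partial_E^mH$ is homogeneous of degree $-(q-1)$, and the hyperplane $\Pi_u=(E-uI)^\perp$ has dimension $q-1$. The projection of $I$ on $\Pi_u$ has length $\jmath(u)=(N/(1+Nu^2))^{1/2}$. The coarea formula gives
$$\varrho^{(m)}(u)=\jmath(u)\int_{\Pi_u}\partial_E^mH(A)\,\omega(\operatorname{tr}A)\,dA.\tag{9}$$

Let $z_\alpha=z_-\cos\alpha+z_+\sin\alpha$ and $u(\alpha)=z_\alpha^TEz_\alpha$. The hyperplane $\Pi_{u(\alpha)}$ contains the line $\mathbb Rz_\alpha z_\alpha^T$. By gauge independence, we may replace $\operatorname{tr}A$ in (9) by the distance from $A$ to this line, and then integrate along the line first.

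Let $O_\alpha$ be a fixed orthogonal matrix sending $e$ to $z_-$, followed by the rotation through $\alpha$ in the plane of $z_\pm$. Thus $O_\alpha e=z_\alpha$. We obtain
$$\varrho^{(m)}(u(\alpha))=\jmath(u(\alpha))\int_{\mathcal W\cap\Xi_\alpha^\perp}\partial^m_{E_\alpha}\mathcal X(H^{O_\alpha})(B)\,\omega(\|B\|)\,dB.$$
Here $\Xi_\alpha=O_\alpha^T(E-u(\alpha)I)O_\alpha$ lies in $\mathcal W$ and has norm at least $1$, and $E_\alpha$ is the projection of $O_\alpha^TEO_\alpha$ on $\mathcal W$.

The matrices $O_\alpha$, $\Xi_\alpha$ and $E_\alpha$ have $\alpha$-derivatives bounded uniformly in $E$. By (7), for any $l$ and a suitable $b$, the function $\alpha\mapsto\varrho^{(m)}(u(\alpha))$ therefore has $C^{2l}$ norm at most $C[H]_b$.

Every smooth $\psi$ satisfies $\|\psi\|_{C^l[-1,1]}\le C\|\psi\circ\cos\|_{C^{2l}}$. To see this, iterate the identity $\psi'(\cos\alpha)=-(\psi\circ\cos)'(\alpha)/\sin\alpha$, in which the division costs one derivative. Since $u(\alpha)$ is an affine function of $\cos2\alpha$ with slope bounded away from zero, and $\varrho$ is supported in $[u_-,u_+]$, we conclude that
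$$\|\varrho\|_{C^l(\mathbb R)}\le C[H]_b$$
uniformly in $E$.

By the Fourier slice theorem, the Fourier transform of the restriction of $H$ to $\{\operatorname{tr}A=1\}$ is at most $C[H]_b(1+|t|)^{-l}$ at frequency $tE$. So this restriction has $C^{l-q}$ norm at most $C[H]_b$. It vanishes to infinite order on $\partial\Omega$, and
$$\operatorname{dist}(A,\partial\Omega)\le C\lambda_{\min}(A)\le C(\det A)^{1/N}.$$
Taylor's theorem with $l=q+NL$ completes the proof. ∎

**Proof of Theorem 1(i).** Put $Q(x,v)=(\det x)^{1/2}(v^Txv)^{-N/2}$. As a function of $v\in S^{N-1}$ this is the angular Gaussian density with respect to the uniform distribution (Tyler, 1987), so its average is $1$.

If $X=M^{1/2}WM^{1/2}$, then $Q(X,v)=Q(M,v)Q(W,v')$, where $v'=M^{1/2}v/|M^{1/2}v|$. For isotropic $X$, the expectation $EQ(W,v')$ does not depend on the unit vector $v'$, and so it equals $1$. Hence
$$EQ(X,v)=Q(M,v).\tag{10}$$

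Take $L=N+k-1$ and the corresponding $b$ from Lemma 4. Then fix $a>b+k+q$ with $a-N/2$ an integer. For finitely many $M_i\in P_N$ and $c_i\in\mathbb C$, put
$$H(A)=(\det A)^{a-1}\sum_ic_i\frac{(\det M_i)^a}{(\operatorname{tr}AM_i)^{Na}},\qquad \psi_\alpha(V)=\sum_ic_i(\det M_i)^\alpha\prod_{j=1}^N(v_j^TM_iv_j)^{-\alpha},$$
with $H=0$ outside $P_N$. The function $H$ is homogeneous of degree $-N$. By Lemma 3,
$$\Big|\sum_ic_if(M_i)\Big|\le C\|f\|_k\,|H|_L.$$
Dirichlet's integral gives
$$\mathcal RH(V)=\frac{\Gamma(a)^N}{\Gamma(Na)}\,|\det V|^{2a-2}\,\psi_a(V).$$
The factor $|\det V|^{2a-2}$ is an eigenfunction of each vector field $V\mapsto\xi V$, and $\psi_a$ is homogeneous in each column. Therefore $[H]_b\le C\|\psi_a\|_{C^b(\mathcal V)}$.

Lemma 4 applies to $H$, although $H$ is not smooth. Indeed, let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The functions
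$$H_\epsilon(A)=H(A)\,\chi\big(\epsilon^{-1}\det A/(\operatorname{tr}A)^N\big)$$
lie in $\mathcal E_N$ and converge pointwise to $H$. For $D\in\mathcal U_b$, the function $D(H-H_\epsilon)$ is uniformly $O((\det A)^{a-1})$ on $\Omega$ and vanishes where $\det A>2\epsilon$. In the integral defining $\mathcal R$ we have $\det A\le(\det V)^2$. It follows that $[H-H_\epsilon]_b\to0$.

It remains to lower $a$ to $N/2$. Differentiating each factor with respect to its own column gives
$$\det(\partial/\partial V)\,\psi_\alpha=(-2\alpha)^N\det V\cdot\psi_{\alpha+1}.$$
We use the division theorem of Hörmander (1958). For a nonzero polynomial $P$, a compact set and an integer $l$, there are $l'$ and $C$ such that $\|\psi\|_{C^l}\le C\|P\psi\|_{C^{l'}}$ for all smooth $\psi$ supported in that set.

Apply this with $P=\det V$ to $\psi_{\alpha+1}$ multiplied by a fixed cutoff near $\mathcal V$, successively for $\alpha=a-1,\dots,N/2$. Together with the Sobolev embedding, this gives a Sobolev Hilbert space $\mathcal H$ of functions on $\mathcal V$, depending only on $N$ and $k$, such that
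$$\Big|\sum_ic_if(M_i)\Big|\le C\|f\|_k\,\Big\|\sum_ic_i\prod_{j=1}^NQ(M_i,v_j)\Big\|_{\mathcal H}.$$

So the assignment $\prod_jQ(M,v_j)\mapsto f(M)$ defines a bounded linear functional on the closed span of these products. Extend it by zero on the orthogonal complement. The resulting functional $\Psi_f$ is linear in $f$ and has norm at most $C\|f\|_k$. Define
$$U_f(x_1,\dots,x_N)=\Psi_f\Big(V\mapsto\prod_{j=1}^NQ(x_j,v_j)\Big).$$
The argument of $\Psi_f$ depends continuously on the $x_j$, and only through their shapes. Its norm is at most $C\exp(C\sum_jd_0(x_j,I))$. This proves (3) and allows expectations to be taken inside $\Psi_f$. Independence and (10) then give $EU_f=f(M)$. ∎

Gram–Schmidt orthogonalization along a countable dense set of matrices $M_i$ expresses $U_f(x)$ as a limit of finite sums $\sum_ic_i(x)f(M_i)$ with real continuous coefficients. Thus $U_f$ is real when $f$ is real on $P_N$. It is also jointly measurable in $x$ and in any parameter on which $f$ depends measurably.

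**Proof of Theorem 1(ii).** Suppose that $U$ is a universal estimator with $n<N$. Let $\varphi$ be the (RG) shape density. Then
$$\frac{Z_{11}}{\operatorname{tr}Z}=\int_{(P_N^\circ)^n}U(x)\prod_{j=1}^n\varphi(x_j\mid Z)\,dx\tag{11}$$
for $Z\in P_N^\circ$. By scale invariance and Lemma 2, the identity holds on all of $\mathcal T$. Write $Z=Y-iB$ with $Y$ and $B$ real. We compare the singularities of the two sides at $Y=0$, $B=J$, where $J=\operatorname{diag}(N-1,-1,\dots,-1)$.

For an orthogonal matrix $O$, let $F_l$ be the span of its first $l$ columns, and let
$$F_l'=\{w\in F_l:Jw\perp F_l\}.$$
Because the $F_l$ are nested, the form $J$ vanishes on the span of all the $F_l'$. Since $J$ has signature $(1,N-1)$, this span lies in one line. Let $v(O)$ be a unit vector on such a line.

Let $\Gamma$ be an open convex cone such that $v(O)^TYv(O)>0$ for all $Y\in\overline\Gamma\setminus\{0\}$. We claim that there is $\eta>0$ with the following property. Suppose that $x$ has an eigenframe, ordered by increasing eigenvalues, within $\eta$ of $O$. Then $Z+tx$ is invertible for all $t\ge0$ and all $Z$ in the wedge
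$$\{Y-iB:\ Y\in\Gamma,\ \|Y\|<\eta,\ \|B-J\|<\eta\}.$$

If not, then along a sequence $\eta\to0$ there are matrices $S=tx\ge0$ and complex unit vectors $w$ with $Sw=-Zw$. Taking real parts,
$$0\le w^*Sw=-w^*Yw\to0.\tag{12}$$
Pass to a subsequence on which $w$ and $Y/\|Y\|$ converge, and on which the number $l$ of eigenvalues of $S$ not exceeding $1$ is constant. Split $w=w'+w''$ along the first $l$ eigenvectors and the remaining ones. Both $|w''|^2$ and $|Sw'|^2$ are at most $w^*Sw$, and so they tend to $0$. Also $Sw-iJw\to0$. The limit of $w$ therefore lies in the complexification of $F_l'$, and is a multiple of $v(O)$. Hence $w^*Yw>0$ eventually, contradicting (12).

By the claim, for such $x$ the eigenvalues of $x^{-1}Z$ avoid $(-\infty,0]$ on the wedge. So (5) extends $\varphi(x\mid\cdot)$ holomorphically to the union of $\mathcal T$ and the wedge. The extension is uniformly bounded, because $|\operatorname{Im}h_j|<\pi$. By Lemma 1, it is $O(e^{-cd_0^2(x,I)})$ on compact subsets.

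Now take frames $O_1,\dots,O_n$. Since $n<N$, some unit vector $u$ is orthogonal to all the $v(O_j)$. Every $Y$ on the segment from $I$ to $I-(N+1)uu^T$ satisfies $v(O_j)^TYv(O_j)=1$. So a thin convex conic neighborhood $\Gamma$ of this segment serves for all $j$. It contains $I$, and it contains a matrix of negative trace.

By compactness of $O(N)^n$, we can split the integral in (11) into finitely many parts, each holomorphic in a wedge whose cone $\Gamma$ has these two properties.

A holomorphic function of $B+iY$ in a wedge with cone $\Gamma$ has a hyperfunction boundary value. The directions of its analytic wave front set lie in the dual cone $\{\xi:\operatorname{tr}\xi Y\ge0\text{ for all }Y\in\Gamma\}$. Boundary values are additive over a common subcone, and they agree with distributional limits for functions of moderate growth (Hörmander, 1990, Section 9.3).

None of our dual cones contains $I$. Thus $(J,I)$ is not in the analytic wave front set of the boundary value of the right side of (11). The left side has boundary value $B_{11}/(\operatorname{tr}B+i0)$. Its wave front set does contain $(J,I)$, since $\operatorname{tr}J=0$ and $J_{11}\ne0$. This is a contradiction. ∎

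**Proof of Theorem 2.** (i) By Lemma 2(i) and (ii), $f_i\in\mathcal A_k$ for a fixed $k$. Its norm is bounded by a polynomial in the distances from $I$ of the data held fixed. So (3) gives finiteness of all moments.

Condition on everything except the shapes of the $i$th sample. These shapes remain independent and isotropic about $M_i^\circ$. By Theorem 1, the conditional mean of $U_{f_i}$ is $f_i(M_i)$, which is the conditional mean of $d_0^2(\widehat M_i,M_i)$.

The variables $s_{ij}$ are independent normals. By Stein's identity, the first three terms in (4) together have mean $E(s(\widehat M_i)-s(M_i))^2$. Now use (1).

(ii) The point $\widehat M_i^{t,\mu}$ is a Lipschitz function of the data. It is also Lipschitz in $(t,\mu)$, with constant $C(1+\sum_jd(X_{ij},I))$.

We have $d_0^2(gAg^T,Z)=d_0^2(A,g^{-1}Zg^{-T})$, and $\mathcal T$ contains the ball of radius $1/(2\kappa(Z))$ about $Z$. Cauchy's estimate and Lemma 2(i) therefore give
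$$|\nabla_Ad_0^2(A,Z)|\le C\kappa(Z)^Ce^{Cd(A,I)}.$$
By Lemma 2(ii), the map $(t,\mu)\mapsto f_i$ is Lipschitz into $\mathcal A_k$, provided $k$ was fixed large enough.

By (3) and the linearity of $f\mapsto U_f$, the process $\mathrm{SURE}-L$ is an average of independent centered processes indexed by a compact finite-dimensional set. Their Lipschitz norms have uniformly bounded second moments. Symmetrization and Dudley's entropy bound give the rate $p^{-1/2}$. The last assertion follows by comparing SURE with the loss, once at the minimizer and once at a fixed $(t,\mu)$. ∎

## S3 Proofs of the Regret Bounds

Let $\mathbb P_0$ be the law of a sample of size $n$ with center $I$, and let $\|\cdot\|_{L^2}$ be the norm of $L^2(\mathbb P_0)$. The likelihood ratio extends to $\mathcal T$ as
$$\ell_Z(x)=e^{y\theta(Z)-\theta(Z)^2/2}\,\ell_Z^\circ(x),\qquad \ell^\circ_Z(x)=\prod_j\frac{\varphi(x_j^\circ\mid Z)}{\varphi(x_j^\circ\mid I)}.$$
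Here $\theta(Z)=\sqrt n\,s(Z)/\sigma$ and $y=\sum_js(x_j)/(\sigma\sqrt n)$. Under $\mathbb P_0$, the variable $y$ is standard normal and independent of the shapes. By Lemma 2(iii), for each compact $K\subset\mathcal T$ the envelope
$$\Lambda_K=\sup_{Z\in K}\big(|\ell_Z|+|\ell_Z^\circ|\big)+\sup_{M\in\mathbb B}\ell_M^{-1}$$
has finite moments of all orders under $\mathbb P_0$.

The next lemma lets us apply Theorem 1 to functions that are controlled only on compact sets.

**Lemma 5.** *For each $\varepsilon\in(0,1)$ there are a compact set $K$ with $\mathbb B\subset K\subset\mathcal T$ and a constant $C$ with the following property. Let $f$ be scale-invariant and holomorphic on $\mathcal T$, with $\sup_K|f|\le1$. For each $\eta\in(0,1]$ there is $f_1\in\mathcal A_0$ with*
$$\|f_1\|_0\le C\eta^{-\varepsilon},\qquad\sup_{\mathbb B}|f-f_1|\le C\eta.$$

*Proof.* The Cayley transform $W(Z)=(Z-I)(Z+I)^{-1}$ maps $\mathcal T$ biholomorphically onto the open unit ball of complex symmetric matrices in the operator norm.

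Put $T^2=2\pi^2/\varepsilon$. Choose $\rho_1\in(0,1)$ such that $\|W(e^tM)\|_{\rm op}\le\rho_1$ for all $M\in\mathbb B$ and $|t|\le T+r_0$. Set
$$\rho=\rho_1^{\varepsilon/4},\qquad K=\{\|W\|_{\rm op}\le\rho\},\qquad m=\Big\lceil\frac{2\log\eta}{\log\rho_1}\Big\rceil,\qquad \beta=1+\frac{\varepsilon}{\pi^2}\log\frac1\eta.$$

Let $S$ be the Taylor polynomial of $f$ of degree $m$ in the variable $W$, regarded as a function of $Z$. Its homogeneous part of degree $l$ is bounded by $(\|W\|_{\rm op}/\rho)^l$. Hence
$$|S|\le(m+1)\rho^{-m}\le C\eta^{-3\varepsilon/4}\quad\text{on }\mathcal T,$$
and $|f-S|\le C(\rho_1/\rho)^m\le C\eta$ wherever $\|W\|_{\rm op}\le\rho_1$.

To restore scale invariance, put $u(Z)=N^{-1}\log\det Z$ and
$$f_1(Z)=\sqrt{\beta/\pi}\int_{\mathbb R}S(e^{-t}Z)\,e^{-\beta(u(Z)-t)^2}dt.$$
This function is holomorphic and scale-invariant. Since $|\operatorname{Im}u|<\pi/2$, it is bounded by $e^{\beta\pi^2/4}\sup|S|\le C\eta^{-\varepsilon}$.

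For $M\in\mathbb B$, the same average applied to $f$ returns $f(M)$. The range $|t-u(M)|\le T$ contributes at most $C\eta$ to $|f(M)-f_1(M)|$. The remaining range contributes at most $C\eta^{-\varepsilon}e^{-\beta T^2}\le C\eta^{2-\varepsilon}$. ∎

Write $\mathsf h(G,G')=\|\sqrt{m_G}-\sqrt{m_{G'}}\|_{L^2}$ for the Hellinger distance between the marginals. The following lemma replaces Tweedie's formula.

**Lemma 6.** *If $n\ge N$, then for every $\varepsilon\in(0,1)$ and all priors $G,G'$ on $\mathbb B$,*
$$\int d^2(\delta_G,\delta_{G'})\,m_G\,d\mathbb P_0\le C_\varepsilon\,\mathsf h(G,G')^{2-\varepsilon}.$$

*Proof.* It suffices to prove the bound with exponent $2-C\varepsilon$ for all small $\varepsilon$. Let $\nu=G-G'$, and take $K$ from Lemma 5. Since
$$|m_G-m_{G'}|^2\le C\,|\sqrt{m_G}-\sqrt{m_{G'}}|^{2-2\varepsilon}\Lambda_K^{1+\varepsilon},$$
Hölder's inequality gives
$$\|m_G-m_{G'}\|_{L^2}\le C\,\mathsf h(G,G')^{1-\varepsilon}.\tag{13}$$
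The lemma is trivial if the left side of (13) exceeds $1$. So let $\eta\in(0,1]$ be any upper bound for it.

By (2) and the first-order condition for $\delta_{G'}$,
$$2m_G(x)\,d\big(\delta_G(x),\delta_{G'}(x)\big)\le\sup_{A\in\mathbb B}\Big|\int\nabla_Ad^2(A,M)\,\ell_M(x)\,d\nu(M)\Big|.\tag{14}$$

Let $f$ and $f_1$ be as in Lemma 5, and let $\mathrm{He}_j$ be the $j$th Hermite polynomial. Compute $U_{f_1}$ from the first $N$ observations. The statistic $\mathrm{He}_j(y)\,U_{f_1}$ is unbiased for $\theta^jf_1$, and its $L^2$ norm is at most $C\sqrt{j!}\,\eta^{-\varepsilon}$. Its integral against $(m_G-m_{G'})\,d\mathbb P_0$ equals $\int\theta^jf_1\,d\nu$. With $b=1+\sup_{\mathbb B}|\theta|$, it follows that
$$\Big|\int\theta^jf\,d\nu\Big|\le C\min\big\{\sqrt{j!}\,\eta^{1-\varepsilon},\ b^j\big\}.$$

Now expand $e^{y\theta-\theta^2/2}=\sum_j\mathrm{He}_j(y)\theta^j/j!$. For $i=0,1$ we obtain
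$$\Big|\int\theta^ie^{y\theta-\theta^2/2}f\,d\nu\Big|\le C\,\Upsilon(y),\qquad \Upsilon(y)=\sum_{j\ge0}\frac{|\mathrm{He}_j(y)|}{j!}\min\big\{\sqrt{(j+1)!}\,\eta^{1-\varepsilon},\ b^{j+1}\big\}.\tag{15}$$
Using $\min\{u,v\}\le u^{1-\varepsilon}v^\varepsilon$, we get
$$\|\Upsilon\|_{L^2}\le\sum_{j\ge0}\big(\sqrt{j+1}\,\eta^{1-\varepsilon}\big)^{1-\varepsilon}\big(b^{j+1}/\sqrt{j!}\big)^\varepsilon\le C\eta^{1-2\varepsilon}.$$

By (1), each component of $\nabla_Ad^2(A,M)$ is the sum of an affine function of $\theta(M)$ and a scale-invariant holomorphic function of $M$. The coefficients of the former, and the supremum on $K$ of the latter, are bounded uniformly in $A\in\mathbb B$. For fixed $x$, the factor $\ell_M^\circ(x)$ is also scale-invariant and holomorphic in $M$. So (15) applies to (14) and yields
$$d(\delta_G,\delta_{G'})\le C\,\Upsilon\Lambda_K^2.$$
This distance is also at most $2r_0$. By Hölder's inequality,
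$$\int d^2(\delta_G,\delta_{G'})\,m_G\,d\mathbb P_0\le C\int\Upsilon^{2-2\varepsilon}\Lambda_K^5\,d\mathbb P_0\le C\|\Upsilon\|_{L^2}^{2-2\varepsilon}.$$
Together with (13), this proves the lemma. ∎

**Proof of Theorem 3.** For the lower bound, compare the configuration $M_i\equiv I$ with $M_i\equiv e^{c/\sqrt p}I$, for a small constant $c$. In both cases the best separable rule has risk zero. The Kullback–Leibler divergence between the two data distributions is bounded, so Le Cam's two-point inequality gives a lower bound of order $1/p$.

For the upper bound we may take $p$ large. The likelihood step follows the usual entropy method, as in Jiang and Zhang (2009).

*A finite set of priors.* Let $K\subset\mathcal T$ be a compact neighborhood of $\mathbb B$. Partition $\mathbb B$ into finitely many cells, each inside a polydisc whose double lies in $K$. On each cell, a function $F$ holomorphic on $\mathcal T$ is within $p^{-5}\sup_K|F|$ of its Taylor polynomial of degree $C\log p$ in each variable.

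Round the corresponding $O((\log p)^q)$ normalized local moments of a prior to accuracy $p^{-5}$, and keep one prior for each pattern that occurs. This gives a set $\mathcal G$ with $\log|\mathcal G|\le C(\log p)^{q+1}$. Every prior $G$ has a representative $G'\in\mathcal G$ such that, for all such $F$,
$$\Big|\int F\,d(G-G')\Big|\le p^{-4}\sup_K|F|.$$

With probability at least $1-C/p$, we have $\Lambda_K(X_i)\le p$ for all $i$. On this event, by (14), the representative $\widehat G'$ of $\widehat G$ satisfies
$$d\big(\delta_{\widehat G}(X_i),\delta_{\widehat G'}(X_i)\big)\le Cp^{-2},\qquad m_{\widehat G}(X_i)\le(1+p^{-2})\,m_{\widehat G'}(X_i).\tag{16}$$
In particular, $\prod_im_{\widehat G'}(X_i)/m_{G_*}(X_i)\ge1/4$.

*Hellinger accuracy.* For a fixed $G'$, Markov's inequality and the arithmetic–geometric mean inequality give
$$\Pr\Big(\prod_i\frac{m_{G'}(X_i)}{m_{G_*}(X_i)}\ge\frac14\Big)\le2\Big(\int\sqrt{m_{G'}m_{G_*}}\,d\mathbb P_0\Big)^p\le2e^{-p\,\mathsf h^2(G',G_*)/2}.$$
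Put $a_p=2\log(p|\mathcal G|)/p$. By a union bound, $\mathsf h^2(\widehat G',G_*)\le a_p$ outside an event of probability at most $C/p$.

*Excess loss.* Fix $G'\in\mathcal G$ with $\mathsf h^2(G',G_*)\le a_p$, and put
$$\xi_i=d^2(\delta_{G'}(X_i),M_i)-d^2(\delta_{G_*}(X_i),M_i).$$
These variables are independent, and $|\xi_i|\le4r_0\,d(\delta_{G'}(X_i),\delta_{G_*}(X_i))\le8r_0^2$.

Under $G_*$, the posterior expected loss has zero gradient at $\delta_{G_*}(x)$ and a uniformly bounded Hessian on $\mathbb B$. Hence, by Lemma 6,
$$\frac1p\sum_iE\xi_i+\frac1p\sum_iE\xi_i^2\le C\int d^2(\delta_{G_*},\delta_{G'})\,m_{G_*}\,d\mathbb P_0\le Ca_p^{1-\varepsilon/2}.$$
Bernstein's inequality and a union bound show that, with probability at least $1-1/p$, we have $p^{-1}\sum_i\xi_i\le Ca_p^{1-\varepsilon/2}$ for all such $G'$ simultaneously.

Apply this to $\widehat G'$ and use (16). On the exceptional events the loss is at most $4r_0^2$. The regret is therefore at most $Ca_p^{1-\varepsilon/2}+C/p\le C_\varepsilon p^{-1+\varepsilon}$. ∎

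The proof of Theorem 4 uses two priors with matching moments, as in Cai and Low (2011). Here powers of the Laplace–Beltrami operator $\Delta$ take the place of ordinary derivatives. Let $g_t=\operatorname{diag}(e^{t/2},1,\dots,1)$, and put
$$\psi(A,M)=\frac d{dt}d^2(A,g_tMg_t)\Big|_{t=0},\qquad\Phi(M)=\psi(I,M).$$

**Lemma 7.** *Assume (BM) and $n=1$. For every integer $m\ge1$ there is a signed measure $\nu$ on $\mathbb B$, with total mass $0$ and total variation at most $1$, such that*
$$\int\Phi\,d\nu\ge c^m,\qquad\int\Big|\int\ell_M\,d\nu(M)\Big|\,d\mathbb P_0\le(C/m)^m.$$

*Proof.* The coefficients of $\Delta$ are analytic. Applying Cauchy's estimate on $m$ nested polydiscs gives the following fact. If $F$ is holomorphic and bounded by $1$ on a polydisc of small fixed radius about a point of $\mathbb B$, then
$$|\Delta^mF|\le(Cm)^{2m}\tag{17}$$
on the concentric polydisc of half that radius. So $\Phi_m=m^{-2m}\Delta^m\Phi$ is bounded by $C^m$ on a fixed complex neighborhood of $\mathbb B$.

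We next prove a lower bound for $\Phi_m$. This is where curvature enters. Since $\Delta$ commutes with isometries, at $M=\operatorname{diag}(e^{h_1},\dots,e^{h_N})$ we have $\Delta^m\Phi=\partial_1\mathcal L^m\sum_jh_j^2$, where
$$\mathcal L=\sum_j\partial_j^2+\frac12\sum_{i<j}\coth\frac{h_i-h_j}2\,(\partial_i-\partial_j)$$
is the radial part of $\Delta$.

Let $S(h)=\prod_{i<j}\sinh((h_i-h_j)/2)$. The function
$$\mathcal L\sum_jh_j^2=2N+\sum_{i<j}(h_i-h_j)\coth\frac{h_i-h_j}2$$
becomes entire when multiplied by $S$, and each further application of $\mathcal L$ requires two more factors of $S$. Hence $F_m=S^{2m}\Phi_m$ is entire on $\mathbb C^N$. It is bounded by $C_K^m$ on each compact set $K$. This follows from Cauchy's estimate away from $\{S=0\}$, and from the maximum principle across that set.

Choose $h^*$ with $h_1^*-h_2^*=2\pi i$ at which no other factor of $S$ vanishes. Put $w=h_1-h_2-2\pi i$. Near $h^*$,
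$$\mathcal L\sum_jh_j^2=\frac{4\pi i}w+O(1),$$
and $\mathcal L$ turns a leading pole $w^{-l}$ into $2l^2w^{-l-2}$. Therefore
$$|F_m(h^*)|=\big|(S/w)(h^*)\big|^{2m}\,\frac{4\pi\,2^{m-1}(2m-1)\,((2m-3)!!)^2}{m^{2m}}\ge c^m.$$
By Lemma 1, $|\Phi_m|\ge c^m$ at some point of $P_N$ within distance $r_0/2$ of $I$. Since $|\nabla\Phi_m|\le C^m$, the integral of $\Phi_m^2$ over the ball of radius $3r_0/4$ is at least $c^m$.

Choose a smooth $\chi_m\ge0$ that is supported in the interior of $\mathbb B$, equals $1$ on that smaller ball, and satisfies $|\partial^\alpha\chi_m|\le(Cm)^{|\alpha|}$ for $|\alpha|\le2m$ (Hörmander, 1990, Section 1.4). At any point, the Taylor polynomial of $\chi_m$ of degree $2m$ is bounded by $e^{Cm}$ on a unit polydisc. Replacing $\chi_m$ by this polynomial does not change $\Delta^m(\chi_m\Phi_m)$ at that point. So (17) gives $|\Delta^m(\chi_m\Phi_m)|\le(Cm)^{2m}$.

For a large constant $C_1$, the measure
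$$d\nu=(C_1m)^{-2m}\Delta^m(\chi_m\Phi_m)\,d\mathrm{vol}$$
therefore has mass $0$ and total variation at most $1$. Integration by parts gives
$$\int\Phi\,d\nu=C_1^{-2m}\int\chi_m\Phi_m^2\,d\mathrm{vol}\ge c^m.$$

Finally, the Ricci curvature of $P_N$ is bounded below. By Li and Yau (1986), its heat kernel $k_t$ satisfies $\partial_tk_t\ge-Ck_t/t$ for $t\le\sigma^2$. Since $k_t$ has constant mass, it follows that $\|\partial_tk_t\|_{L^1}\le2C/t$. Consequently
$$\Delta^me^{\sigma^2\Delta/2}=\big(\Delta e^{\sigma^2\Delta/2m}\big)^m$$
has norm at most $(Cm)^m$ on $L^1(\mathrm{vol})$. Applying this operator to $(C_1m)^{-2m}\chi_m\Phi_m$ gives the second inequality. ∎

**Proof of Theorem 4.** Take $\nu=\nu^+-\nu^-$ from Lemma 7, with $m=\lceil2\log p/\log\log p\rceil$. Let $\beta=\int\Phi\,d\nu$ and $\epsilon=c_1\beta\le1$, for a small constant $c_1$. Let $G_\pm$ be $\epsilon\nu^\pm$ with the remaining mass placed at $I$. Write $m_\pm$ and $\delta_\pm$ for the corresponding marginals and Bayes rules, and put $\Lambda=\Lambda_{\mathbb B}$. Then $1/2\le m_\pm\le\Lambda$, and (2) gives $d(\delta_+,I)\le C\epsilon\Lambda$.

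By invariance of $d$, the function $\psi(A,M)$ is a directional derivative of $d^2(A,M)$ in $A$, in a direction that does not depend on $M$. Hence $\int\psi(\delta_\pm,M)\,\ell_M\,dG_\pm=0$. Subtracting these two equations gives
$$\epsilon\int\psi(\delta_+,M)\,\ell_M\,d\nu=\int\big[\psi(\delta_-,M)-\psi(\delta_+,M)\big]\ell_M\,dG_-.$$
The function $\psi$ is Lipschitz on $\mathbb B\times\mathbb B$. Replacing $\delta_+$ by $I$ on the left and integrating with respect to $\mathbb P_0$, we obtain
$$\epsilon\beta\le C\int d(\delta_+,\delta_-)\,\Lambda\,d\mathbb P_0+C\epsilon^2\|\Lambda\|_{L^2}^2.$$
For small $c_1$ the last term is at most $\epsilon\beta/2$. The Cauchy–Schwarz inequality then gives
$$\int d^2(\delta_+,\delta_-)\,d\mathbb P_0\ge c\beta^4\ge c^m.\tag{18}$$

Draw the $M_i$ independently from $G_+$, or independently from $G_-$. The expected risk of the best separable rule is at most the Bayes risk. So, by (2), the maximal regret of any estimator is at least
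$$p^{-1}\sum_iE_\pm\,d^2\big(\widehat M_i,\delta_\pm(X_i)\big)$$
for either sign.

By Lemma 7, the two laws of $(X_l)_{l\ne i}$ are at total variation distance at most $p(C/m)^m$, which is below $1/2$ for large $p$. Under either prior, $X_i$ is independent of these observations and has density at least $1/2$ with respect to $\mathbb P_0$. The triangle inequality therefore yields
$$\sum_\pm E_\pm\,d^2\big(\widehat M_i,\delta_\pm(X_i)\big)\ge\frac18\int d^2(\delta_+,\delta_-)\,d\mathbb P_0.$$
By (18), the maximal regret is at least $c^m\ge p^{-C/\log\log p}$. ∎

## References

Akhiezer, D. N. and Gindikin, S. G. (1990). On Stein extensions of real symmetric spaces. *Math. Ann.* 286.

Anker, J.-P. and Ostellari, P. (2003). The heat kernel on noncompact symmetric spaces. *Amer. Math. Soc. Transl. Ser. 2*, 210.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

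Calderón, A. P. (1980). On an inverse boundary value problem. *Seminar on Numerical Analysis and its Applications to Continuum Physics*, Rio de Janeiro.

Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* 68.

Furstenberg, H. (1963). A Poisson formula for semi-simple Lie groups. *Ann. of Math.* 77.

Gelfand, I. M., Gindikin, S. G. and Graev, M. I. (2003). *Selected Topics in Integral Geometry*. AMS.

Grangeat, P. (1991). Mathematical framework of cone beam 3D reconstruction via the first derivative of the Radon transform. *Lecture Notes in Math.* 1497.

Helgason, S. (1994). *Geometric Analysis on Symmetric Spaces*. AMS.

Hörmander, L. (1958). On the division of distributions by polynomials. *Ark. Mat.* 3.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Jaffe, A. Q., Santoro, L. V. and Sen, B. (2026). Nonparametric Riemannian empirical Bayes, and denoising measurements on manifolds. arXiv:2606.11183.

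James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Krötz, B., Ólafsson, G. and Stanton, R. J. (2005). The image of the heat kernel transform on Riemannian symmetric spaces of the noncompact type. *Int. Math. Res. Not.*

Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156.

McCormack, A. and Hoff, P. (2022). The Stein effect for Fréchet means. *Ann. Statist.* 50.

McCullagh, P. (1996). Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* 24.

Pennec, X. (2006). Intrinsic statistics on Riemannian manifolds: basic tools for geometric measurements. *J. Math. Imaging Vision* 25.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*

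Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48.

Schwartzman, A. (2016). Lognormal distributions and geometric averages of symmetric positive definite matrices. *Int. Stat. Rev.* 84.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.

Tyler, D. E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74.

Vladimirov, V. S. (1979). *Generalized Functions in Mathematical Physics*. Mir.

Xie, X., Kou, S. C. and Brown, L. D. (2012). SURE estimates for a heteroscedastic hierarchical model. *J. Amer. Statist. Assoc.* 107.

Yang, C.-H., Doss, H. and Vemuri, B. C. (2020). An empirical Bayes approach to shrinkage estimation on the manifold of symmetric positive-definite matrices. arXiv:2007.02153.
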